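\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfy}{\mathbf{y}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Entropy Proof of Rate Bounds for\\ Binary Linear Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a locally repairable code (LRC), each symbol of a codeword is determined by a few other symbols. Agarwal and Mazumdar bounded the asymptotic rate of binary linear LRCs of fixed locality and given relative distance by combining a spectral theorem on coset leader graphs, a count of coset leaders, and a shortening recursion. We give a short, self-contained proof of their theorem that instead estimates the entropy of one random coset from below and from above. The resulting bound is stronger. It also shows that their second bound, stated for disjoint repair groups, holds for all binary linear LRCs.
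\end{abstract}

\section{Introduction}

Let $\cC\subseteq\F_2^n$ be a linear code with dimension $k\ge1$, minimum distance $d$ and dual code $\cC^\perp$. The code is a locally repairable code (LRC) with \emph{locality} $r\ge 1$ if for each coordinate $i$ there is a set of at most $r$ other coordinates whose values determine the $i$th symbol of every codeword \cite{GHSY}. This set, together with $i$, is a \emph{repair group}. For fixed $r$, let $R(\delta,r)$ be the supremum of $\limsup k/n$ over sequences of such codes with $n\to\infty$ and $\liminf d/n\ge\delta$.

Put $\rho(\delta)=\frac12-\sqrt{\delta(1-\delta)}$ for $0\le\delta\le\frac12$, and $\rho(\delta)=0$ for $\delta>\frac12$. The first MRRW bound \cite{MRRW}, which ignores locality, gives $R(\delta,r)\le h(\rho(\delta))$, where $h$ is the binary entropy function. Cadambe and Mazumdar \cite{CM} took locality into account by shortening the code on a union of repair groups; Ben-Haim and Litsyn \cite{BL} had used shortening in a similar way for low-density parity-check (LDPC) codes. The main theorem of Agarwal and Mazumdar \cite[Theorem~1]{AM}, which also appears as \cite[Theorem~11]{ABHMT}, is
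\begin{equation}\label{eq:AM}
R(\delta,r)\le\min_{0\le x\le r/(r+1)}\left\{x+\bigl(1-x(1+1/r)\bigr)\,R_1\!\left(\frac{\delta}{1-x(1+1/r)},\,r\right)\right\}.
\end{equation}
Here the second term is read as $0$ at $x=r/(r+1)$ and, with $\rho=\rho(\delta)$,
\[
R_1(\delta,r)=h(\rho)-c(r+1,\rho),\qquad c(w,\rho)=\frac{\log_2 e}{8w^2}\left(\frac{\rho^w}{2}\right)^{w+1}.
\]
They proved a second bound for codes whose repair groups are disjoint.

The proof of \eqref{eq:AM} in \cite{AM} rests on three separate results. A theorem of Friedman and Tillich \cite{FT}, proved by estimating the top eigenvalue of a Hamming ball, bounds $|\cC|$ by the number of cosets of $\cC^\perp$ that have a light leader. A theorem of Iceland and Samorodnitsky \cite{IS} bounds that number, using a recursive partition of the coordinates to handle overlapping checks. The outcome is then fed into a shortening recursion. Shangguan and Yang \cite{SY} recently gave a simpler and sharper version of the second step, by an induction on the generating function of coset weights; their argument keeps the other two steps. Alrabiah and Guruswami \cite{AG} reach the MRRW bounds, and improve them, through the pretty good measurement and the strong converse for classical--quantum channels. They also apply this method to LDPC codes, concentrating on checks of weight three.

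In this paper we replace all three steps by two estimates of the entropy of the coset $Z+\cC^\perp$, where $Z$ has independent bits. Large distance forces this entropy to be at least $k-O(\sqrt n)$. Locality forces it to fall short of the entropy of $Z$ by a constant for each linearly independent short check. The second estimate is one application of the chain rule, and overlaps between checks play no part in it. No code is shortened: the parameter $x$ only records how many bits of $Z$ are unbiased. Besides basic properties of entropy, the proof needs only Parseval's identity and the inequalities of Cauchy--Schwarz and Chebyshev.

Several of the ingredients have earlier sources. The way distance enters, through Parseval's identity, is that of \cite{FT,NS}. Square roots of Bernoulli probabilities, and the passage from a constant overlap to a rate bound by concentration, are the basis of the pure-state channel argument in \cite{AG}, where the duality of that channel with syndromes is also discussed. Lemma~\ref{lem:distance} can be viewed as a classical form of that argument for linear codes. Lemma~\ref{lem:checks} is an entropy form of the standard genie-aided explanation of the error floor of codes with sparse generator matrices (cf.\ \cite{MacKay,KC}), applied to $\cC^\perp$. The greedy choice of checks is the usual one, as in \cite{CM,SY}.

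Section~\ref{sec:main} states the bounds and Section~\ref{sec:method} proves the two entropy estimates. The bounds are deduced in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\subsubsection*{Notations}
We write $[n]=\{1,\dots,n\}$. The support of a vector $\bfv$ is $s(\bfv)$ and its weight is $\wt(\bfv)$. Logarithms are binary, and $H(\cdot)$ and $H(\cdot\mid\cdot)$ denote Shannon entropy and conditional entropy. We fix a $k\times n$ generator matrix $G$ of $\cC$, with columns $\bfg_1,\dots,\bfg_n$. Since $\cC^\perp$ is the kernel of $G$, the vector $G\bfv\in\F_2^k$ labels the coset $\bfv+\cC^\perp$.

\section{Rate upper bounds for binary linear LRC}

\subsection{Main results}\label{sec:main}

Let $B$ be a fair bit and let $N_1,\dots,N_w$ be Bernoulli$(p)$ bits, all independent, where $0\le p\le\frac12$. The uncertainty that remains about $B$ after $w$ noisy readings is
\[
\gamma(w,p)=H(B\mid B+N_1,\dots,B+N_w).
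\]
It is continuous in $p$ and nonincreasing in $w$, and $\gamma(0,p)=\gamma(w,\frac12)=1$.

\begin{theorem}[Linear LRC]\label{thm:linear}
Define $R_2(\delta,r)=h(\rho)-\gamma(r+1,\rho)/(r+1)$, where $\rho=\rho(\delta)$. For all $r\ge1$, $0\le\delta\le1$ and $0\le x\le r/(r+1)$, the asymptotic rate of binary linear LRCs satisfies
\begin{equation}\label{eq:main}
R(\delta,r)\le x+\bigl(1-x(1+1/r)\bigr)\,R_2\!\left(\frac{\delta}{1-x(1+1/r)},\,r\right),
\end{equation}
with the second term read as $0$ at $x=r/(r+1)$. Moreover, for all $\delta\ge0$,
\begin{equation}\label{eq:compare}
R_2(\delta,r)\le h(\rho)-\frac{(2\rho)^{r+1}}{r+1}\le R_1(\delta,r).
\end{equation}
In particular, \eqref{eq:AM} holds.
\end{theorem}

The case $x=0$ already contains the bound that \cite{AM} obtains for disjoint repair groups.

\begin{theorem}[Disjointness is not needed]\label{thm:disjoint}
Let $r\ge1$, $0\le\delta\le\frac12$, $\rho=\rho(\delta)$ and $t=\lfloor(r+1)/2\rfloor$. Put $\beta_i(z)=\binom{r+1}{i}z^{-i}$ for $0\le i<t$, and $\beta_t(z)=2^{-(r\bmod 2)}\binom{r+1}{t}z^{-t}$. For binary linear LRCs with arbitrary repair groups and every $z\ge1$,
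\begin{equation}\label{eq:disjoint}
R(\delta,r)\le R_2(\delta,r)\le\rho\log z+\frac{1}{r+1}\log\sum_{i=0}^{t}\beta_i(z).
\end{equation}
This includes the value $z=\mu$ used in \cite[Theorem~2]{AM}.
\end{theorem}

For $r=2$, the bound on $R(\delta,r)$ by the right side of \eqref{eq:disjoint} also follows from \cite{SY}. For general $r$, it is the rate bound that Conjecture~5.1 of \cite{SY} would give. We do not prove the conjecture itself, which concerns a generating function. Nor do we claim the best numerical bounds. At $r=2$ and $\delta=0.3$, for instance, $R_1\approx0.2502$ and $R_2\approx0.2399$, whereas \cite{AG} obtains about $0.2065$ for codes whose dual is spanned by words of weight at most three.

\subsection{The method of coset entropy}\label{sec:method}

The first lemma says that, if $\cC$ has large distance, then a little noise gives the coset nearly full entropy. It does not involve locality.

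\begin{lemma}\label{lem:distance}
Let $Z\in\F_2^n$ have independent coordinates $Z_i\sim\mathrm{Bernoulli}(p_i)$, where $0<p\le p_i\le\frac12$. If $0<\epsilon\le1$ and
\begin{equation}\label{eq:hyp}
\sum_{i=1}^n\Bigl(1-2\sqrt{p_i(1-p_i)}\Bigr)\le 2d(1-\epsilon),
\end{equation}
then $k\le H(GZ)+\sqrt{n/\epsilon}\,\log(1/p)+\log(4/\epsilon)$.
\end{lemma}

\begin{proof}
Let $P$ be the distribution of $GZ$, which is positive on all of $\F_2^k$, and let $f=\sqrt P$. Fix $i$ and let $Q$ be the distribution of $\sum_{j\ne i}Z_j\bfg_j$. With $a=Q(\bfu)$ and $b=Q(\bfu+\bfg_i)$,
\begin{equation}\label{eq:pair}
P(\bfu)=(1-p_i)a+p_ib,\qquad P(\bfu+\bfg_i)=p_ia+(1-p_i)b.
\end{equation}
By Cauchy--Schwarz, $f(\bfu)f(\bfu+\bfg_i)\ge\sqrt{p_i(1-p_i)}\,(a+b)$, and $a+b$ sums to $2$ over $\bfu$. Let $\hat f(\bfy)=2^{-k/2}\sum_{\bfu}(-1)^{\bfy\cdot\bfu}f(\bfu)$, so that $\sum_\bfy\hat f(\bfy)^2=1$. Using \eqref{eq:hyp}, Parseval's identity and the minimum distance in turn,
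\begin{align*}
n-2d(1-\epsilon)&\le\sum_{i}\sum_{\bfu}f(\bfu)f(\bfu+\bfg_i)\\
&=\sum_{\bfy}\hat f(\bfy)^2\bigl(n-2\wt(\bfy^{T}G)\bigr)\le n-2d\bigl(1-\hat f(\mathbf 0)^2\bigr).
\end{align*}
Hence $\hat f(\mathbf 0)\ge\sqrt\epsilon$.

Next consider $L=-\log P(GZ)$, whose mean is $H(GZ)$. Both numbers in \eqref{eq:pair} lie between $p(a+b)$ and $a+b$, so flipping one bit of $Z$ changes $L$ by at most $\log(1/p)$. Therefore $\Var L\le\frac n4\log^2(1/p)$. (This is the usual bounded differences estimate: revealing the bits in order writes $L-\E L$ as a sum of $n$ orthogonal increments, each of which, given the past, has mean zero and takes two values at most $\log(1/p)$ apart.)

Put $\tau=\sqrt{n/\epsilon}\,\log(1/p)$ and $S=\{\bfu:P(\bfu)\ge2^{-H(GZ)-\tau}\}$. Then $|S|\le2^{H(GZ)+\tau}$, and Chebyshev's inequality gives $P(S^c)\le\epsilon/4$. By Cauchy--Schwarz on $S$ and on its complement $S^c$,
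\[
\sqrt\epsilon\le\hat f(\mathbf 0)=2^{-k/2}\sum_\bfu\sqrt{P(\bfu)}\le\sqrt{2^{-k}|S|}+\sqrt{P(S^c)}\le\sqrt{2^{-k}|S|}+\frac{\sqrt\epsilon}{2}.
\]
Thus $2^k\le4|S|/\epsilon$, and the lemma follows.
\end{proof}

The second lemma says that the entropy losses caused by linearly independent checks add up, however their supports overlap.

\begin{lemma}\label{lem:checks}
Let $\bfv_1,\dots,\bfv_m\in\cC^\perp$ be linearly independent, and let $Z$ be a random vector in $\F_2^n$. Let $B_1,\dots,B_m$ be fair bits, independent of each other and of $Z$. Then
\[
H(GZ)\le H(Z)-\sum_{j=1}^mH(B_j\mid Z+B_j\bfv_j).
\]
\end{lemma}

\begin{proof}
Put $Y=Z+\sum_jB_j\bfv_j$. Then $GZ=GY$ is a function of $Y$. By linear independence, $Z$ and $(B_1,\dots,B_m)$ determine each other once $Y$ is known. The chain rule and the fact that conditioning cannot increase entropy give
\begin{align*}
H(Z)-H(GZ)=H(Z\mid GZ)&\ge H(Z\mid Y)=H(B_1,\dots,B_m\mid Y)\\
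&\ge\sum_jH\bigl(B_j\mid Y,(B_l)_{l\ne j}\bigr)=\sum_jH(B_j\mid Z+B_j\bfv_j).\qedhere
\end{align*}
\end{proof}

\subsection{The bound for linear LRCs: proof of Theorem~\ref{thm:linear}}\label{sec:proof1}

Let $w=r+1$. If a codeword vanishes on the coordinates that repair $i$, then it agrees there with the zero word, so it vanishes at $i$. The $i$th symbol is therefore a linear combination of those symbols. In other words, each coordinate lies in the support of a word of $\cC^\perp$ of weight at most $w$.

Choose such words $\bfv_1,\dots,\bfv_m$ one after another, each covering a coordinate missed by its predecessors, until all of $[n]$ is covered. They are linearly independent and $m\ge n/w$, so $k/n\le r/w$. This proves \eqref{eq:main} when $x=r/w$ or $\delta=0$, since in both cases its right side is $r/w$.

In the remaining cases put $\alpha=xw/r<1$ and $\delta'=\delta/(1-\alpha)>0$, and fix $p$ with $\rho(\delta')<p\le\frac12$. Then
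\begin{equation}\label{eq:p}
1-2\sqrt{p(1-p)}<2\delta'.
\end{equation}
This is clear for $\delta'>\frac12$. For $\delta'\le\frac12$, the left side is strictly decreasing in $p$ and equals $2\delta'$ at $p=\rho(\delta')$.

Let $A=s(\bfv_1)\cup\dots\cup s(\bfv_\ell)$, where $\ell\ge0$ is the least index for which $|A|\ge\alpha n$. As each word covers at most $w$ coordinates,
\[
\alpha n\le|A|<\alpha n+w,\qquad \ell\ge\frac{|A|}{w},\qquad m-\ell\ge\frac{n-|A|}{w}.
\]
Let $Z$ have independent coordinates, fair on $A$ and Bernoulli$(p)$ elsewhere. The left side of \eqref{eq:hyp} is at most $(1-\alpha)n\bigl(1-2\sqrt{p(1-p)}\bigr)$. By \eqref{eq:p}, along any sequence of codes with $\liminf d/n\ge\delta$, condition \eqref{eq:hyp} holds with a fixed $\epsilon>0$ for all large $n$. So Lemma~\ref{lem:distance} gives $k\le H(GZ)+O(\sqrt n)$.

In the vector $Z+B_j\bfv_j$, the coordinates in $s(\bfv_j)\setminus A$ are readings of $B_j$ with independent Bernoulli$(p)$ errors. The other coordinates are independent of $B_j$ and these readings taken together. Hence
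\[
H(B_j\mid Z+B_j\bfv_j)=\gamma\bigl(|s(\bfv_j)\setminus A|,\,p\bigr),
\]
which equals $1$ for $j\le\ell$ and is at least $\gamma(w,p)$ for $j>\ell$. Since $H(Z)=|A|+(n-|A|)h(p)$, Lemma~\ref{lem:checks} yields
\[
k\le|A|\Bigl(1-\frac1w\Bigr)+(n-|A|)\Bigl(h(p)-\frac{\gamma(w,p)}{w}\Bigr)+O(\sqrt n).
\]
Divide by $n$, let $n\to\infty$, and then let $p$ decrease to $\rho(\delta')$. As $\alpha(1-1/w)=x$, we obtain \eqref{eq:main}.

It remains to check \eqref{eq:compare}. A Bernoulli$(\rho)$ bit can be produced by tossing a fair coin with probability $2\rho$ and returning $0$ otherwise. Produce $N_1,\dots,N_w$ independently in this way, and condition also on which of them were tossed. With probability $(2\rho)^w$ all were tossed, and then the readings are independent of $B$. Thus $\gamma(w,\rho)\ge(2\rho)^w$, while plainly $c(w,\rho)\le\rho^w/w$. \qed

\subsection{The bound without disjoint repair groups: proof of Theorem~\ref{thm:disjoint}}\label{sec:proof2}

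The first inequality in \eqref{eq:disjoint} is \eqref{eq:main} at $x=0$. For the second, let $w=r+1$ and let $Y=(B+N_1,\dots,B+N_w)$ be the readings in the definition of $\gamma(w,\rho)$. We have
\[
\gamma(w,\rho)=H(B,Y)-H(Y)=1+wh(\rho)-H(Y),
\]
so $wR_2(\delta,r)=H(Y)-1$. For $\bfy\in\F_2^w$ put $\|\bfy\|=\min\{\wt(\bfy),w-\wt(\bfy)\}$. Then $\|Y\|\le\wt(N_1,\dots,N_w)$, whence $\E\|Y\|\le w\rho$. Sorting the vectors by the value of $\|\bfy\|$ shows that $\sum_\bfy z^{-\|\bfy\|}=2\sum_{i=0}^t\beta_i(z)$. If $P_Y$ is the distribution of $Y$, concavity of the logarithm gives
\[
H(Y)-\E\|Y\|\log z=\E\log\frac{z^{-\|Y\|}}{P_Y(Y)}\le\log\sum_\bfy z^{-\|\bfy\|}=1+\log\sum_{i=0}^t\beta_i(z).
\]
Since $\log z\ge0$, this proves \eqref{eq:disjoint}.

Finally, we check that the parameter $\mu$ of \cite[Theorem~2]{AM} is at least $1$. It is defined to be $1$ unless the mean of $i\in\{0,\dots,t\}$ under the weights $\beta_i(1)$ exceeds $w\rho$. In that case it is the positive $z$ at which the mean under the weights $\binom wi z^{-i}$ equals $w\rho$. For $0<z\le1$ the ratio $\binom wi z^{-i}/\beta_i(1)$ is nondecreasing in $i$, so the second mean is at least the first and cannot equal $w\rho$. Hence $\mu\ge1$ in both cases. \qed

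\end{document}
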